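# The Faragó–Lugosi Rate for Neural Network Classifiers Is Sharp in High Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A network with one hidden layer of step units, of suitable width and trained by minimizing the empirical error on $n$ examples in $\mathcal R^d$, has excess error probability $O((d\log n/n)^{1/4})$ under Barron's Fourier condition. We show that this bound is attained, including the factors $d$ and $\log n$, when $n^{1/3}\le d\le n^{1-\epsilon}$. The a posteriori probability $|x|^2/d$ on the cube suffices. For this function, large $n$, and all $4\le d\le n$, we determine up to absolute constants the excess error at the best width, in the worst case over the distribution of the observation. One distribution, depending on $n$, defeats all widths and all empirical minimizers at once. Further layers of step units do not help, and for $d\ge n^{1/3}$ neither do other sigmoids. The main step is a sharp lower bound on the number of hyperplanes needed to tell two concentric shells apart.**

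*Index Terms*— **Pattern recognition, neural networks, empirical risk minimization, rate of convergence, lower bounds, hyperplane arrangements**

## I. Introduction

Let $(X,Y)$ be a random pair in $\mathcal R^d\times\{0,1\}$, and put $P_0(x)=\Pr\{Y=0\mid X=x\}$. A classifier $g$ has error probability $L(g)=\Pr\{g(X)\ne Y\}$. The smallest value $L^*$ belongs to $g^*=I_{\{P_0<1/2\}}$, and

$$L(g)-L^*=E\big(|2P_0(X)-1|\,I_{\{g(X)\ne g^*(X)\}}\big).\tag{1}$$

Denote by $\mathcal N_k$ the class of classifiers $g=I_{\{f<1/2\}}$ with

$$f(x)=c_0+\sum_{i=1}^k c_i\sigma(a_i^Tx+b_i),\tag{2}$$

where $\sigma$ is $1$ on $[0,\infty)$ and $-1$ elsewhere, and the weights are unrestricted. Let $\hat L(g)$ be the fraction of errors of $g$ on $n$ independent copies of $(X,Y)$, and let $g_{k,n}$ minimize $\hat L$ in $\mathcal N_k$.

Suppose that $X$ lies in a compact set $A$ containing the origin, and write $|\omega|_A=\sup_{x\in A}|\omega^Tx|$. The *Barron constant* $C_A(P_0)$ is the infimum of $\int|\omega|_A|F|(d\omega)$ over complex measures $F$ such that $P_0(x)=P_0(0)+\int(e^{i\omega^Tx}-1)F(d\omega)$ on $A$. Barron [3] proved that some $f$ of the form (2) satisfies

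$$E(f(X)-P_0(X))^2=O(C_A(P_0)^2/k).\tag{3}$$

Faragó and Lugosi [11] deduced that, for $k$ of order $\sqrt{n/(d\log n)}$,

$$EL(g_{k,n})-L^*=O\big((d\log n/n)^{1/4}\big).\tag{4}$$

The constant in their argument depends on the distribution only through $C_A(P_0)$. We ask how much of this uniform bound is necessary.

In fixed dimension the exponent in (3) can be improved slightly (Makovoz [17]). Lower bounds for approximation were given by Barron [2] and, for decision boundaries, by Caragea, Petersen, and Voigtlaender [7]. Minimax lower bounds were given by Yang [19] and, for regression, by Ma and Yang [16]. These results indicate that the exponent $1/4$ is right as $d\to\infty$, but they do not account for the factor $d\log n$. Indeed, under related conditions on the cube or the ball, methods that control the size of the weights have bounds growing at most logarithmically with $d$ (Bach [1], Klusowski and Barron [13]). The classical Vapnik–Chervonenkis lower bounds [10, Ch. 14] concern only the estimation error of a fixed class. We know of no earlier lower bound matching (4).

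Our example is

$$q(x)=|x|^2/d,\qquad x\in A=[-1,1]^d.$$

It is the average of $d$ copies of a smooth function of one coordinate. Hence $C_A(q)\le C_0$ for an absolute constant $C_0$. Put $\ell=\log(en/d)$ and

$$\rho(n,d)=\min\left\{\Big(\frac{d\ell}{n}\Big)^{1/4},\ \sqrt d\,\Big(\frac{\ell}{n}\Big)^{1/3}\right\}.\tag{5}$$

We prove that for $P_0=q$, $4\le d\le n$, and large $n$, the excess error at the best width is of order exactly $\rho(n,d)$, in the worst case over the law of $X$. The first term of (5) is the smaller one when $d\ge n^{1/3}$. The lower bound holds simultaneously for all widths, so it also applies when $k$ is selected from the data.

Section II contains the geometric lower bounds. Section III determines the approximation error. Section IV proves the rate (5), and shows that for Barron's class on the cube or the ball, (4) is sharp up to a logarithmic factor as soon as $d\ge\log_2n$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

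## II. Separating Two Shells

A *shell distribution with gap $w$* in dimension $D$ is a probability measure $\mu$ on

$$\{x\in[-2,2]^D:\ w\le\big||x|^2-\theta\big|\le2w\}$$

for some $0<\theta\le2D$. The *error* of $g$ on it is $\mu\{g(x)\ne I_{\{|x|^2<\theta\}}\}$.

Upper bounds for estimating a norm from signs of affine functions appear in Knudson, Saab, and Ward [14]. The lower bound of Safran and Shamir [18] for the indicator of a ball concerns the real-valued output of a network and does not apply after thresholding.

We begin with the simpler case in which $k$ is small compared with $D$. The example is a continuous relative of the gap Hamming problem of Indyk and Woodruff [12].

*Lemma 1:* If $D\ge Ck$, there is a shell distribution with gap $D/(3\pi\sqrt k)$ on which every classifier that depends only on $k$ linear forms has error at least $1/8$.

*Proof:* Let $S\in\{\pm1\}$ and $Z\in\{\pm1\}^D$ be uniform. Let $\xi$ have density $\Phi^2$, where $\Phi(x)=\prod_i\sqrt2\cos(\pi x_i)$ on $[-1/2,1/2]^D$ and $\Phi=0$ elsewhere. Take the three independent, and set

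$$\tau=1/(4\pi\sqrt k),\qquad X=(1+\tau S)Z+\xi.$$

If $\Pi$ is the orthogonal projection onto the span of the $k$ forms, then $g(X)=g(Z+\xi+\tau S\Pi Z)$. The total variation distance between the laws of $\xi+y$ and $\xi-y$ is at most

$$\|\Phi(\cdot-y)-\Phi(\cdot+y)\|_2\le2\|y^T\nabla\Phi\|_2=2\pi|y|.$$

For $y=\tau\Pi Z$ this has mean at most $1/2$, since $E|\Pi Z|^2\le k$. Thus $g(X)\ne I_{\{S=-1\}}$ with probability at least $1/4$.

Let $\theta=D(1+\tau^2+E\xi_1^2)$. The variable $|X|^2-\theta-2\tau SD$ has mean zero and variance at most $4D$. If $D\ge72/\tau^2$, its absolute value is at most $2\tau D/3$ with probability at least $7/8$. On this event, $4\tau D/3\le S(|X|^2-\theta)\le8\tau D/3$. Take for $\mu$ the law of $X$ conditioned on the event. □

When $k>D$, the linear forms may determine $x$, and we must use the fact that only signs are retained. Counting the radial segments cut by each hyperplane gives a gap of order $D/k$, whereas the correct order is $D^{3/2}/k$. To gain the factor $\sqrt D$, we construct a vector field that moves mass outward while sliding along all the hyperplanes. This takes three preparatory lemmas.

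Let $D\ge6$ be a multiple of $3$, and let $p$ be the standard Gaussian measure conditioned on $[-2,2]^D$.

*Lemma 2:* If $X$ has law $p$ and $|a|=1$, then $|X|^2$ and the pair $(a^TX,|X|^2)$ have densities bounded by $C/\sqrt D$.

*Proof:* We use the following inequality of Bobkov and Chistyakov [5]. If independent real variables have densities bounded by $M_j$, their sum has density bounded by $\sqrt2(\sum_jM_j^{-2})^{-1/2}$.

Split $X$ and $a$ into triples $X^{(j)}$ and $a^{(j)}$, and put $R_j=|X^{(j)}|$. Let $\nu(R)$ be the fraction of the sphere of radius $R$ in $\mathcal R^3$ that lies in $[-2,2]^3$. The density of $R_j$ is proportional to $\nu(R)R^2e^{-R^2/2}$. So $R_j^2$ has bounded density, and the first assertion follows. It remains true if one triple is omitted.

Given the radii, the triples are independent and uniform on their portions of the spheres. By Archimedes' theorem, the projection of $X^{(j)}$ onto a line has conditional density at most $\Lambda_j=1/(2R_j\nu(R_j))$. Note that $E\Lambda_j\le C$. The conditional density of $a^TX$ is at most

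$$\sqrt2\Big(\sum_j|a^{(j)}|^2\Lambda_j^{-2}\Big)^{-1/2}\le\sqrt2\sum_j|a^{(j)}|^2\Lambda_j,$$

by Jensen's inequality. For an interval $B$, conditioning on $R_j$ gives $E(\Lambda_jI_{\{|X|^2\in B\}})\le C|B|/\sqrt D$. This proves the second assertion. □

Now fix $K$ affine functions $s_i(x)=a_i^Tx+b_i$ with $|a_i|=1$, repetitions allowed. Call $J\subset\{1,\dots,K\}$ *independent* if the vectors $a_i$, $i\in J$, are linearly independent. Let $\Pi_J$ be the orthogonal projection onto their span, and let $F_J=\{x:s_i(x)=0,\ i\in J\}$. Put

$$t=D^{3/2}/(1000K).$$

Call $x$ *exceptional* if some independent $J$ satisfies both $\operatorname{dist}(x,F_J)\le t$ and $|\Pi_Jx|^2>|x|^2/2$.

*Lemma 3:* If $D\ge C$ and $R^2\ge D/2$, the exceptional points make up at most a fraction $e^{-D/10}$ of the sphere $|x|=R$.

*Proof:* Let $x$ be uniform on the sphere and let $1\le j\le j_0=\lfloor D/2\rfloor$. The projection of $x$ onto a $j$-dimensional subspace has density

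$$\frac{\Gamma(D/2)}{\Gamma((D-j)/2)\,\pi^{j/2}R^j}\Big(1-\frac{|y|^2}{R^2}\Big)^{(D-j-2)/2}.\tag{6}$$

The first factor is at most $(D/(2\pi R^2))^{j/2}\le\pi^{-j/2}$. For $|J|=j$, the condition $\operatorname{dist}(x,F_J)\le t$ confines $\Pi_Jx$ to a ball of volume at most $(2\pi e/j)^{j/2}t^j$. There are at most $(eK/j)^j$ such sets $J$. The sum of the corresponding probabilities is therefore at most

$$\Big(\frac{e\sqrt{2e}\,Kt}{j^{3/2}}\Big)^j\le\Big(\frac D{20j}\Big)^{3j/2}\le e^{D/30}.\tag{7}$$

If $x$ is exceptional through a set of size at least $j_0$, it is within $t$ of the flat of a subset of size $j_0$. By the middle term of (7), this has probability at most $(3/20)^{D/2}$. For smaller sets, the condition $|\Pi_Jx|^2>R^2/2$ bounds the second factor of (6) by $2^{1/2-D/4}$. The total probability is at most

$$(3/20)^{D/2}+De^{D/30}2^{-D/4},$$

which is below $e^{-D/10}$ for large $D$. □

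For $r,\eta>0$ define

$$\psi(s)=\frac1{\eta^2+\sinh^2(s/r)},\qquad H(x)=\mathrm{Id}+\sum_i\psi(s_i(x))\,a_ia_i^T,\qquad v(x)=H(x)^{-1}x.$$

We abbreviate $\psi_i=\psi(s_i(x))$ and $\psi_i'=\psi'(s_i(x))$. For a matrix $M$, let $\|M\|_H$ be the Frobenius norm of $H^{1/2}MH^{-1/2}$. Observe that

$$0\le x^Tv=|H^{1/2}v|^2\le|x|^2.\tag{8}$$

The matrix $H$ is a damped version of the one defining the Dikin ellipsoid. Part a) below is a variant of the strong self-concordance estimate of Laddha, Lee, and Vempala [15]. Part b) uses identities familiar from determinantal sampling [9].

*Lemma 4:*

a) The Jacobian of $v$ satisfies $\|\nabla v\|_H\le\sqrt D+2|x|/r$.

b) If $x$ is not exceptional and $\sum_i\psi_is_i(x)^2\le t^2/2$, then $x^Tv\ge|x|^2/4$.

*Proof:* a) Put $e_i=\sqrt{\psi_i}H^{-1/2}a_i$ and $\lambda_i=(\psi_i'/\psi_i)\,a_i^Tv$. Differentiation gives

$$H^{1/2}(\nabla v)H^{-1/2}=H^{-1}-\sum_i\lambda_ie_ie_i^T.$$

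The first term has Frobenius norm at most $\sqrt D$. We have $\sum_ie_ie_i^T\preceq\mathrm{Id}$. Since $H\succeq\mathrm{Id}+\psi_ia_ia_i^T$, we also have $|e_i|^2\le\psi_i/(1+\psi_i)$. Moreover,

$$(\psi'/\psi)^2\le4r^{-2}\psi\cosh^2(s/r)\le4r^{-2}(1+\psi).$$

The squared Frobenius norm of the second term is thus

$$\sum_{i,j}\lambda_i\lambda_j(e_i^Te_j)^2\le\sum_{i,j}\lambda_i^2(e_i^Te_j)^2\le\sum_i\lambda_i^2|e_i|^2\le\frac4{r^2}\sum_i\psi_i(a_i^Tv)^2.$$

By (8), this is at most $4|x|^2/r^2$.

b) Let $G$ be the Gram matrix of the vectors $\sqrt{\psi_i}a_i$, and let $G_J$ denote its principal submatrices, with $\det G_\emptyset=1$. Then

$$\det H=\det(\mathrm{Id}+G)=\sum_J\det G_J.$$

Draw $J$ with probability $\det G_J/\det H$. Only independent sets can occur.

Apply the same expansion after adjoining $x$ to the list of vectors. It gives

$$\det(H+xx^T)=\sum_J\det G_J\,(1+|x-\Pi_Jx|^2).$$

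The left side equals $(1+x^Tv)\det H$, so

$$x^Tv=E|x-\Pi_Jx|^2.\tag{9}$$

Next let $y_i=\sqrt{\psi_i}s_i(x)$. For independent $J$ we have $\operatorname{dist}(x,F_J)^2=y_J^TG_J^{-1}y_J$. Hence

$$1+E\operatorname{dist}(x,F_J)^2\le\frac{\sum_J\det(G_J+y_Jy_J^T)}{\det H}=\frac{\det(\mathrm{Id}+G+yy^T)}{\det(\mathrm{Id}+G)}\le1+|y|^2.$$

Since $|y|^2\le t^2/2$, the flat $F_J$ is within $t$ of $x$ with probability at least $1/2$. In that case $|x-\Pi_Jx|^2\ge|x|^2/2$, because $x$ is not exceptional. Now use (9). □

*Lemma 5:* There are absolute constants $D_0$ and $c,\beta>0$ with the following property. For every $k$ and every multiple $D\ge D_0$ of $3$, there is a shell distribution with gap $cD^{3/2}/(k+2D)$ on which every function of $k$ step units $\sigma(a_i^Tx+b_i)$ has error at least $\beta$.

*Proof:* Put

$$K=k+2D,\qquad r=\kappa_1D/K,\qquad\alpha=\kappa_2r,\qquad w=\alpha\sqrt D.$$

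The absolute constants $\kappa_1,\kappa_2\in(0,1/2]$ are chosen below. The constants $C$ do not depend on them.

*Step 1) The distribution.* Under $p$, the mean of $|X|^2$ lies between $0.77D$ and $0.78D$, and its variance is at most $4D$. With probability at least $3/4$ it is within $4\sqrt D$ of its mean. This range is covered by at most $9/\alpha$ intervals of length $w$. One of them, which we write as $[\theta-2w,\theta-w]$, has probability at least $\alpha/12$. Set

$$T=(|x|^2-\theta)/w,\qquad\Sigma^-=\{-2\le T\le-1\},\qquad\Sigma^+=\{1\le T\le2\},$$

and let $\mu$ be $p$ conditioned on $\Sigma^-\cup\Sigma^+$. By Lemma 2,

$$p\{|T|\le2\}\le C\alpha.\tag{10}$$

Let $g$ be a function of $k$ step units. Take for $s_1,\dots,s_K$ the normalized affine functions of its nonconstant units and of the $2D$ facets of the cube, repeating some if necessary. Their hyperplanes divide the cube into cells, and $g$ is constant on the interior of each. By (10), it suffices to prove that

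$$e(g):=p(\Sigma^-\cap\{g=0\})+p(\Sigma^+\cap\{g=1\})\ge\alpha/400.$$

*Step 2) A field of small divergence.* Fix a smooth function $\chi:\mathcal R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let

$$u(x)=\chi\Big(\frac{|x|^2-\theta}{r\sqrt D}\Big)v(x).$$

Then $u=v$ where $|T|\le2$. For large $D$, we have $D/2\le|x|^2\le D$ on the support of the cutoff. This support has $p$-measure at most $Cr$, and the gradient of the cutoff has length at most $C/r$. By (8) and Lemma 4a),

$$|H^{1/2}u|\le\sqrt D,\qquad\|\nabla u\|_H\le C\sqrt D/r.\tag{11}$$

For a Lipschitz vector field $y$, write $\delta y=\operatorname{div}y-x^Ty$. On the hyperplane $s_i=0$ we have $\psi_i=\eta^{-2}$, so $|a_i^Ty|\le\eta|H^{1/2}y|$. Consequently, if $|H^{1/2}y|$ is bounded on the cube uniformly in $\eta$, the divergence theorem gives

$$\int_Q\delta y\,dp=o(1)\quad\text{for every cell }Q.\tag{12}$$

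Here and below, $o(1)$ refers to $\eta\to0$ with everything else fixed.

By (11), $\delta u$ is bounded uniformly in $\eta$, and (12) applies to $y=(\delta u)u-(\nabla u)u$. For this field, differentiation gives the standard Gaussian identity

$$\delta y=(\delta u)^2-|u|^2-\operatorname{tr}\big((\nabla u)^2\big).$$

Also, $\operatorname{tr}(M^2)\le\|M\|_H^2$ for every $M$. Summing (12) over the cells, we obtain

$$\int(\delta u)^2dp\le\frac{CD}{r^2}\cdot Cr+o(1)\le\frac{CD}r+o(1).\tag{13}$$

*Step 3) The field points outward.* The cube has Gaussian measure at least $e^{-D/20}$, and $\Sigma^-$ has Gaussian measure at most $C\alpha$. Apply Lemma 3 on each sphere in $\Sigma^-$. It shows that the exceptional points of $\Sigma^-$ have $p$-measure at most $Ce^{-D/20}\alpha$.

Since $\int s^2\psi(s)\,ds\le Cr^3$, Lemma 2 and Markov's inequality give

$$p\Big(\Sigma^-\cap\Big\{\sum_i\psi_is_i^2>t^2/2\Big\}\Big)\le\frac{C\alpha Kr^3}{t^2}\le C\kappa_1^3\alpha.$$

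Choose $D_0$ large and $\kappa_1$ small, so that these two sets together have measure at most $\alpha/24$. By Lemma 4b), $x^Tu\ge D/8$ on a subset of $\Sigma^-$ of $p$-measure at least $\alpha/24$. Everywhere, $0\le x^Tu\le D$.

*Step 4) Integration by parts.* Let $\varphi$ equal $1$ on $[-1,1]$, vanish outside $[-2,2]$, and be continuous and linear on each intervening interval. Apply (12) to $\varphi(T)u$, and sum over the cells where $g=1$. This yields

$$\frac2w\Big(\int_{\Sigma^-}g\,x^Tu\,dp-\int_{\Sigma^+}g\,x^Tu\,dp\Big)=-\int g\,\varphi(T)\,\delta u\,dp+o(1).$$

By Step 3, the left side is at least

$$\frac{2D}w\Big(\frac\alpha{192}-e(g)\Big)=2\sqrt D\Big(\frac1{192}-\frac{e(g)}\alpha\Big).$$

By (10), (13), and the Cauchy–Schwarz inequality, the right side is at most

$$C\sqrt{\alpha D/r}+o(1)=C\sqrt{\kappa_2D}+o(1).$$

Let $\eta\to0$. For sufficiently small $\kappa_2$ we get $e(g)\ge\alpha/400$. □

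## III. The Approximation Error

We return to $\mathcal R^d$. Put

$$\Delta(k,d)=\min\{1/\sqrt k,\ \sqrt d/k\},\qquad B_h=\{x\in A:\ h\le|2P_0(x)-1|\le2h\}.$$

*Lemma 6:* There are absolute constants $c,\beta>0$ with the following property. Let $P_0=q$, $d\ge4$, and $0<h\le c\Delta(k,d)$. There is a probability measure $\mu$ on $B_h$ such that $\mu\{g\ne g^*\}\ge\beta$ for every function $g$ of $k$ step units. If $k\le cd$, then $\mu$ can be chosen so that this holds for every function of $k$ linear forms.

*Proof:* Consider a shell distribution with parameters $\theta,w$ in dimension $D\le d/2$. Let $j=\lfloor d/(2D)\rfloor$ and $0<s\le1$. Map $x$ to the vector consisting of $j$ copies of $sx/2$, followed by $d-jD$ coordinates equal to $b$. Here $b\in[0,1]$ is chosen so that

$$js^2\theta/4+(d-jD)b^2=d/2.$$

The map is affine and takes $[-2,2]^D$ into $A$. At the image of $x$,

$$2q-1=js^2(|x|^2-\theta)/(2d).$$

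By the choice of $s$, the image measure can be placed on $B_h$ for any $0<h\le w/(8D)$. Both kinds of classifier keep their form under affine substitution.

For the last assertion, apply Lemma 1 with $D=\lfloor d/2\rfloor$. For the first, suppose that $d\ge2D_0$, where we may take $D_0$ to be a multiple of $3$. Apply Lemma 5 with the largest multiple $D$ of $3$ not exceeding $\min\{d/2,\max\{k,D_0\}\}$. Then $D\asymp\min\{d,k\}$, and so $w/D\asymp\Delta(k,d)$.

For $4\le d<2D_0$, let $x$ be uniform on the part of the sphere $|x|^2=d/2$ inside $[-0.9,0.9]^d$. Its projections onto lines have densities bounded by an absolute constant. Let $\mu$ be the law of $\sqrt{1\pm h}\,x$ with a fair sign. A step unit distinguishes the two points with probability at most $Ch$. If $Ckh\le1/2$, then $g$ gives both the same label with probability at least $1/2$, so its error is at least $1/4$. □

*Theorem 1:* Let $P_0=q$, $d\ge4$, and $k\ge1$. Then

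$$\sup\ \inf_{g\in\mathcal N_k}\big(L(g)-L^*\big)\asymp\min\Big\{\frac1{\sqrt k},\ \frac{\sqrt d}k\Big\},$$

where the supremum is over all laws of $X$ on the cube. The lower bound holds even if the output is an arbitrary function of the $k$ hidden units.

*Proof:* The lower bound follows from Lemma 6 and (1).

For the upper bound, (1) implies $L(I_{\{f<1/2\}})-L^*\le2E|f(X)-q(X)|$. For $k<2d$, use (3). For $k\ge2d$, let $m=\lfloor k/(2d)\rfloor$, take independent $U_i$ uniform on $(0,1)$, and put

$$f(x)=\frac1{md}\sum_{i=1}^d\lfloor mx_i^2+U_i\rfloor.$$

On the cube this is a network with $2md\le k$ units. For each $x$ it has mean $q(x)$ and variance at most $1/(m^2d)$. Thus some choice of the $U_i$ gives $E|f(X)-q(X)|\le4\sqrt d/k$. □

## IV. Rate of Convergence

Theorem 1 shows that narrow networks approximate badly. We must also show that wide ones overfit, and on the same distribution.

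Say that a class $\mathcal C$ *imitates* a class $\mathcal U$ if every labeling of a finite set realized by $\mathcal U$ is also realized by $\mathcal C$. An *$h$-minimizer* in $\mathcal C$ is a member whose empirical error is within $h$ of the minimum over $\mathcal C$. All classes are assumed to have a Borel parametrization by a Euclidean space, which ensures measurability of the suprema below.

We use symmetrization and the bounded differences inequality, for which see [6]. The latter states that if a function of $m$ independent variables changes by at most $b$ when one variable is altered, then a deviation of at least $z$ from its mean, in a given direction, has probability at most $e^{-2z^2/(mb^2)}$.

*Lemma 7:* For each $\beta\in(0,1]$ there is $c_\beta>0$ with the following property. Let $P_0$ be arbitrary, $N\le n$, and $0<h\le c_\beta\sqrt{N/n}$. Suppose that

- $\mu$ is a probability measure on $B_h$, and every member $g$ of the classes $\mathcal C_1,\dots,\mathcal C_m$ satisfies $\mu\{g\ne g^*\}\ge\beta$;
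- the class $\mathcal U$ shatters $N$ points of $B_h$.

Then there is a finitely supported law of $X$ on $B_h$ for which the following has probability at least $1-(2m+2)e^{-c_\beta N}$. Every $h$-minimizer $g$ in any $\mathcal C_i$, or in any class that imitates $\mathcal U$, satisfies $L(g)-L^*\ge c_\beta h$.

*Proof:* Draw $x_1,\dots,x_N$ independently from $\mu$, and let $x_{N+1},\dots,x_{2N}$ be the shattered points. Generate $X$ by choosing one of the $2N$ indices uniformly. Let $W(g)=\{a:g(x_a)\ne g^*(x_a)\}$. By (1),

$$L(g)-L^*\ge h|W(g)|/(2N).\tag{14}$$

*Step 1) A dichotomy.* For fixed points and independent fair signs $\varepsilon_a$, put

$$R(\mathcal C)=E\max_{g\in\mathcal C}\sum_{a\in W(g)}\varepsilon_a.$$

Call $\mathcal C$ *rich* if $R(\mathcal C)\ge\beta N/8$. Choosing $g$ according to the last $N$ signs shows that $R(\mathcal U)\ge N/2$, so $\mathcal U$ is rich.

For $\mathcal C_i$, define $R'$ in the same way using only the first $N$ indices. Then $R'\le R(\mathcal C_i)$. Let

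$$V=\sup_{g\in\mathcal C_i}\big(N\mu\{g\ne g^*\}-|W(g)\cap\{1,\dots,N\}|\big).$$

Symmetrization gives $E(V-2R')\le0$. Altering one point changes $V-2R'$ by at most $3$. Thus $V\le2R'+\beta N/4$, except with probability $e^{-\beta^2N/72}$. When this holds, either $\mathcal C_i$ is rich, or all its members have $|W(g)|\ge\beta N/2$. In the second case (14) applies directly.

*Step 2) Rich classes overfit.* Fix the points. Give the $j$th example the sign $\zeta_j=1$ if $g^*$ misclassifies it, and $\zeta_j=-1$ otherwise. Let $S_a$ be the sum of the signs of the examples with index $a$. Then

$$n\big(\hat L(g^*)-\hat L(g)\big)=\sum_{a\in W(g)}S_a.\tag{15}$$

Couple each $\zeta_j$ with a fair sign $\zeta_j'\ge\zeta_j$ that is independent of the index. Then $E\sum_j(\zeta_j'-\zeta_j)\le2hn$. Let $S_a'$ be the corresponding sums, and put $\lambda=n/(2N)\ge1/2$. We have $ES_a'^2=\lambda$ and $ES_a'^4\le\lambda+3\lambda^2$, so Hölder's inequality gives

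$$E|S_a'|\ge\lambda/\sqrt{1+3\lambda}\ge\tfrac14\sqrt{n/N}.$$

The vector $(S_a')$ has the law of $(\varepsilon_a|S_a'|)$. By Jensen's inequality, the maximum of (15) over a rich class therefore has mean at least $b\sqrt{nN}-2hn$, where $b=\beta/32$. On the other hand, $S_a\le S_a'$ and the Cauchy–Schwarz inequality give

$$E\max_{|W|\le b^2N/16}\sum_{a\in W}S_a\le\frac b4\sqrt{nN}.$$

Altering one example changes either maximum by at most $2$. A deviation of $(b/4)\sqrt{nN}$ in a given direction thus has probability at most $e^{-b^2N/32}$.

Take $c_\beta\le b/12$. Outside at most $m+2$ such events, the value of (15) is at least $(b/2)\sqrt{nN}$ for every $h$-minimizer in a rich $\mathcal C_i$ or in a class imitating $\mathcal U$. Every set of at most $b^2N/16$ indices has a smaller sum. So these minimizers have $|W(g)|>b^2N/16$, and (14) applies again.

We have excluded at most $2m+2$ events. Their total probability, averaged over $x_1,\dots,x_N$, obeys the stated bound for small $c_\beta$. Hence it does so for some fixed choice of the points. □

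Let $\mathcal U_k$ be the class of indicators of unions of $k$ half-spaces. An *architecture of width $k$* is a class that imitates $\mathcal U_k$ and each of whose members depends only on $k$ linear forms. It is a *step architecture* if each member is a function of $k$ step units.

Thus $\mathcal N_k$ is a step architecture, as is every deeper fully connected network of step units with $k$ nodes in its first hidden layer. Replacing the step by any sigmoid with limits $\pm1$ still gives an architecture of width $k$, as one sees by scaling up the weights.

We need three published bounds.

- The VC dimension of $\mathcal N_k$ is at most $Ckd\log(2k)$ (Baum and Haussler [4]).
- For $d\ge4$, the VC dimension of $\mathcal U_k$ is at least $ckd\log(2k)$ (Csikós, Mustafa, and Kupavskii [8]).
- Empirical error minimization in a class of VC dimension $V$ has expected estimation error at most $C\sqrt{V/n}$ (see [6]).

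By affine invariance, a set shattered by $\mathcal U_k$ can be placed inside any ball.

*Theorem 2:* There are absolute constants $c,C,n_0$ such that the following hold for $P_0=q$, $n\ge n_0$, and $4\le d\le n$.

a) Let $k^*=\min\{(n/(d\ell))^{1/2},(n/\ell)^{1/3}\}$ and $k=\lceil k^*\rceil$. For every law of $X$ on the cube,

$$EL(g_{k,n})-L^*\le C\rho(n,d).$$

b) For each $k\ge1$, let $\mathcal C_k$ be an architecture of width $k$. Assume either that all are step architectures or that $d\ge n^{1/3}$. Then there is a finitely supported law of $X$ on the cube such that, with probability at least $1-1/n$,

$$L(g)-L^*\ge c\rho(n,d)$$

simultaneously for all $k$ and all $c\rho(n,d)$-minimizers $g$ in $\mathcal C_k$.

*Proof:* Write $\rho=\rho(n,d)$. Considering separately $n/\ell\le d^3$ and $n/\ell>d^3$, we find

$$\Delta(k^*,d)=\sqrt{k^*d\ell/n}=\rho.\tag{16}$$

Also, $1\le(n/(d\ell))^{1/3}\le k^*\le\sqrt{n/d}$, so $\log(2k^*)\asymp\ell$. Part a) now follows from Theorem 1 and the first and third bounds above.

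For b), let $m=\lceil c_1k^*\rceil$ with $c_1$ a small absolute constant. If $d\ge n^{1/3}$, then $k^*\le d$. For small $c_1$ and large $n_0$, the last assertion of Lemma 6 is then available at width $m$. In either case, Lemma 6 and (16) provide, for every $h\le c\rho$, a measure $\mu$ on $B_h$ on which all members of $\mathcal C_1,\dots,\mathcal C_m$ differ from $g^*$ with probability at least $\beta$.

The set $B_h$ has nonempty interior. By (16), $\mathcal U_m$ shatters $N$ of its points for some $N\le n$ with $N\asymp n\rho^2$. Every $\mathcal C_k$ with $k>m$ imitates $\mathcal U_m$. Apply Lemma 7 with $h$ a sufficiently small constant multiple of $\rho$. Since $n\rho^2\ge n^{1/3}$ and $m\le2\sqrt n$, the failure probability is below $1/n$ for $n\ge n_0$. □

*Corollary:* Let $n\ge n_0$ and $n^{1/3}\le d\le n$. Consider all distributions with $X$ in the cube and $C_A(P_0)\le C_0$. The smallest worst-case value of $EL(g_{k,n})-L^*$, over all deterministic or data-dependent choices of $k$ and of the minimizer, is of order

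$$\Big(\frac{d\log(en/d)}n\Big)^{1/4}.$$

In particular, for fixed $\epsilon>0$, the order of (4) is exact when $n^{1/3}\le d\le n^{1-\epsilon}$.

*Proof:* The lower bound is Theorem 2b). The upper bound follows as in Theorem 2a), with (3) in place of Theorem 1. □

Well below $d=n^{1/3}$, the function $q$ is no longer the hardest member of Barron's class. Combining Lemma 7 with a standard counting argument shows that at most a logarithmic factor can be gained in (4), down to logarithmic dimension. This also covers the Euclidean norm in the Fourier condition.

*Theorem 3:* Let $A$ be $[-1,1]^d$ or the Euclidean unit ball. For $n$ larger than an absolute constant and $\log_2n\le d\le n$, there is a distribution with $X\in A$ and $C_A(P_0)\le1$ such that, with probability at least $1-1/n$,

$$L(g_{k,n})-L^*\ge\frac c\ell\Big(\frac{d\ell}n\Big)^{1/4}$$

for all $k$ and all empirical minimizers $g_{k,n}$ in $\mathcal N_k$.

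*Proof:* Let $j$ be the larger of $\lceil\frac12\log_2(n/(d\ell))\rceil$ and a sufficiently large absolute constant, and put $M=2^j$. Then $j\le d$, $j\asymp\ell$, and $M\asymp\sqrt{n/(d\ell)}$. Embed $z\in\{0,1\}^j$ in the first $j$ coordinates of $A$, as $z$ for the cube and as $z/\sqrt j$ for the ball. Let $\mu$ be uniform on these $M$ points.

Apply Sauer's bound to each hidden unit and to the output unit. It shows that $\mathcal N_m$ realizes at most $(M+1)^{m(j+2)+1}\le e^{Cmj^2}$ labelings of the points. A random labeling is within Hamming distance $M/4$ of a given one with probability at most $e^{-M/8}$. So, for some integer $m\asymp M/j^2$, there is $y:\{0,1\}^j\to\{\pm1\}$ such that every member of $\mathcal N_m$ differs from $I_{\{y=-1\}}$ on at least $M/4$ points.

Expand $y(z)=\sum_{\xi\in\{0,1\}^j}\hat y(\xi)\cos(\pi\xi^Tz)$. Parseval's identity gives $\sum|\hat y(\xi)|\le\sqrt M$. Put $\omega_\xi=\pi\xi$ for the cube and $\omega_\xi=\pi\sqrt j\,\xi$ for the ball. In both cases $|\omega_\xi|_A\le\pi j$. Define

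$$P_0(x)=\frac12+\frac{3h}4\sum_\xi\hat y(\xi)\cos(\omega_\xi^Tx).$$

If $h\le1/(\pi j\sqrt M)$, then $0\le P_0\le1$ and $C_A(P_0)\le1$. At the embedded points $2P_0-1=3hy/2$. Hence $B_h$ contains the support of $\mu$ and a neighborhood of the origin.

The class $\mathcal U_m$ therefore shatters $N$ points of $B_h$, for some $N\le n$ with $N\asymp mdj\asymp\sqrt{nd/\ell^3}$. Both $\sqrt{N/n}$ and $1/(j\sqrt M)$ are of order $(d/(n\ell^3))^{1/4}$. Take $h$ to be a small constant multiple of this quantity, and apply Lemma 7 to $\mathcal N_1,\dots,\mathcal N_m$ and $\mathcal U_m$, with $\beta=1/4$. □

## V. Conclusion

For $n^{1/3}\le d\le n^{1-\epsilon}$, the bound of Faragó and Lugosi is the true worst-case rate of their classifier on Barron's class over the cube. It is attained by a quadratic a posteriori probability. As long as the empirical error is minimized over a fully connected network with unrestricted weights, it cannot be improved by selecting the width from the data, changing the sigmoid, or adding layers. For the same function, in every fixed dimension $d\ge4$, the best worst-case rate with step units is $(\log n/n)^{1/3}$.

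These are uniform statements: the unfavorable distribution depends on $n$. For Barron's whole class, the exact power of the logarithm remains open on the ball, and on the cube when $d$ is well below $n^{1/3}$. In fixed dimension even the exponent is unknown to us. We expect Makovoz's approximation rate to be optimal for classification, which would give the following.

*Conjecture:* For fixed $d\ge2$, the worst-case excess error of $g_{k,n}$ over Barron's class, at the best $k$, is $n^{-(d+1)/(4d+2)+o(1)}$.

## References

[1] F. Bach, "Breaking the curse of dimensionality with convex neural networks," *J. Machine Learning Res.*, vol. 18, no. 19, 2017.

[2] A. R. Barron, "Neural net approximation," in *Proc. Yale Workshop on Adaptive and Learning Systems*, 1992.

[3] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inform. Theory*, vol. 39, pp. 930–945, 1993.

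[4] E. B. Baum and D. Haussler, "What size net gives valid generalization?" *Neural Computat.*, vol. 1, pp. 151–160, 1989.

[5] S. G. Bobkov and G. P. Chistyakov, "Bounds on the maximum of the density for sums of independent random variables," *J. Math. Sci.*, vol. 199, pp. 100–106, 2014.

[6] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Probab. Statist.*, vol. 9, pp. 323–375, 2005.

[7] A. Caragea, P. Petersen, and F. Voigtlaender, "Neural network approximation and estimation of classifiers with classification boundary in a Barron class," arXiv:2011.09363.

[8] M. Csikós, N. H. Mustafa, and A. Kupavskii, "Tight lower bounds on the VC-dimension of geometric set systems," *J. Machine Learning Res.*, vol. 20, no. 81, 2019.

[9] M. Dereziński and M. W. Mahoney, "Determinantal point processes in randomized numerical linear algebra," *Notices Amer. Math. Soc.*, vol. 68, pp. 34–45, 2021.

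[10] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. New York: Springer, 1996.

[11] A. Faragó and G. Lugosi, "Strong universal consistency of neural network classifiers," *IEEE Trans. Inform. Theory*, vol. 39, pp. 1146–1151, 1993.

[12] P. Indyk and D. Woodruff, "Tight lower bounds for the distinct elements problem," in *Proc. IEEE Symp. Foundations of Computer Science*, 2003.

[13] J. M. Klusowski and A. R. Barron, "Risk bounds for high-dimensional ridge function combinations including neural networks," arXiv:1607.01434.

[14] K. Knudson, R. Saab, and R. Ward, "One-bit compressive sensing with norm estimation," *IEEE Trans. Inform. Theory*, vol. 62, pp. 2748–2758, 2016.

[15] A. Laddha, Y. T. Lee, and S. Vempala, "Strong self-concordance and sampling," in *Proc. ACM Symp. Theory of Computing*, 2020.

[16] S. Ma and Y. Yang, "Minimax rates for learning spectral Barron functions by deep ReLU neural networks," arXiv:2609.39020.

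[17] Y. Makovoz, "Random approximants and neural networks," *J. Approx. Theory*, vol. 85, pp. 98–109, 1996.

[18] I. Safran and O. Shamir, "Depth-width tradeoffs in approximating natural functions with neural networks," in *Proc. Int. Conf. Machine Learning*, 2017.

[19] Y. Yang, "Minimax nonparametric classification—Part I: Rates of convergence," *IEEE Trans. Inform. Theory*, vol. 45, pp. 2271–2284, 1999.
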